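# High-Precision Fixation Probabilities Are Hard on Almost All Graphs, under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *biased voter process*, a mutant trait with bias $r$ competes against a resident trait on the nodes of a graph, and its *fixation probability* is the chance that it takes over. On an undirected graph with $n$ nodes, simulation estimates this probability within $n^{-c}$ in time $n^{2c+O(1)}$. We show that this cost is nearly unavoidable, even on typical graphs. Fix a rational $r>1$ and assume the randomized Exponential Time Hypothesis. For every sufficiently large constant $c$, any algorithm that attains error $n^{-c}$ for a single seed on a $1-o(1)$ fraction of all unweighted graphs needs time $n^{c/\mathrm{polylog}\,c}$. In particular, no algorithm polynomial in $n$ and the number of requested digits works on almost all graphs. The same bound holds for the optimal value of fixation maximization with one seed, although the optimal seed is almost always the node of highest degree. The single-seed bound also holds for the Birth-death Moran process.

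## 1 Introduction

Invasion processes describe how a new opinion or mutation spreads through a network of agents. Two standard models are the voter process [Clifford and Sudbury, 1973], also called death-Birth updating, and the Birth-death Moran process [Lieberman et al., 2005]. In both, the central quantity is the probability that the new trait eventually occupies every node.

Efficient exact methods exist in special regimes, notably the neutral case $r=1$ and the first order in $r-1$ [McAvoy and Allen, 2021]. For a fixed $r>1$, the general tool is simulation, which yields a randomized approximation scheme on undirected graphs [Díaz et al., 2014; Durocher et al., 2022]. Its cost grows exponentially with the number of correct digits. Durocher et al. [2022] list the complexity of determining the fixation probability as open. Their hardness results concern specially built instances with chosen or random seed sets, and those of Ibsen-Jensen et al. [2015] concern richer models.

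Worst-case hardness would still leave room for a fast method on ordinary networks, and random graphs are the natural place to look for one. On dense random graphs, the fixation probability is close to that of a well-mixed population [Adlam and Nowak, 2014]. Frieze and Pegden [2024] and Brewster et al. [2025] give further positive results for random graphs. One might hope to refine such estimates to any precision at little cost.

In this paper we rule this out, under the randomized Exponential Time Hypothesis (ETH). For every fixed rational $r>1$, we obtain the following.

1. Under randomized ETH, and for every large constant $c$, estimating the fixation probability of one seed within $n^{-c}$, with success probability $1-o(1)$ on $G(n,1/2)$, takes time $n^{c/\mathrm{polylog}\,c}$. Thus the exponent of simulation is optimal up to a factor polylogarithmic in $c$ (Corollary 1).
2. On almost all graphs, the best single seed is the node of highest degree. Its fixation probability is nevertheless subject to the same conditional bound (Theorem 2).
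3. Item 1 also holds under Birth-death updating (Theorem 3).

The proof is an unconditional worst-case to average-case reduction. We hide a constraint satisfaction instance in a random graph, and take an alternating sum of constantly many fixation probabilities. The sum is polynomially larger when the instance is satisfiable than when it is far from satisfiable.

Our sign patterns adapt the construction of Cai et al. [1992], which Curticapean [2024] used to filter linear combinations of homomorphism counts. Earlier average-case reductions for Erdős–Rényi graphs, such as that of Boix-Adserà et al. [2019], concern exact subgraph counts. Here the quantity is only approximated, and the random background spoils the exact cancellations. We compensate with the gap theorem of Bafna et al. [2025], which sharpens that of Guruswami et al. [2024].

## 2 Preliminaries

**The voter process.** A population is given by a symmetric non-negative weight matrix $W$ on $V=\{1,\dots,n\}$. We identify an unweighted graph with its adjacency matrix. A *configuration* $X\subseteq V$, with indicator vector $x$, lists the mutants. Throughout, $r>1$ is a fixed rational and $s=r-1$. In continuous time, each node $v$ is updated at rate 1. It becomes a mutant with probability $f(y_v)$, and a resident otherwise, where
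$$f(y)=\frac{ry}{1+sy},\qquad y_v=\frac{\sum_u W_{uv}x_u}{\sum_u W_{uv}} .$$
We write $\mathrm{fp}^G_r(v)$ for the probability of reaching $V$ from $\{v\}$. On a connected unweighted graph, the expected number of updates until absorption is $O(n^4)$ [Durocher et al., 2022, Theorem 1].

**Estimators.** A *$(t,c)$-estimator* for a graph quantity is a randomized algorithm that runs in time $O(n^t)$ and has additive error at most $n^{-c}$ with probability $1-o(1)$. The probability is over its coins and over $G\sim G(n,1/2)$. Simulation gives a $(2c+O(1),c)$-estimator for $\mathrm{fp}^G_r(1)$.

**Fourier expansion.** For a pair of nodes $e$, let $\chi_e(G)=1$ if $e$ is an edge and $-1$ otherwise, and let $\chi_F=\prod_{e\in F}\chi_e$. Every function on graphs expands as $\Phi=\sum_F\hat\Phi(F)\chi_F$ [O'Donnell, 2014]. Let $G\oplus B$ be $G$ with the pairs in $B$ flipped. For disjoint sets of pairs $B_1,\dots,B_m$, define
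$$\nabla_{B_1,\dots,B_m}\Phi(G)=2^{-m}\sum_{T\subseteq[m]}(-1)^{|T|}\,\Phi\Big(G\oplus\bigcup_{i\in T}B_i\Big)=\sum_{F:\ \text{every }|F\cap B_i|\text{ odd}}\hat\Phi(F)\chi_F(G).\tag{1}$$
We write $\nabla_F$ when the $B_i$ are the single pairs of $F$.

**The hardness assumption.** Randomized ETH states that bounded-error algorithms for 3-SAT on $N$ variables need time $2^{\Omega(N)}$. An instance of $\mathrm{GapCSP}(k,d,\gamma)$ has $k$ constraints over an alphabet $\Sigma$. Each constraint involves two distinct variables, and each variable occurs in between 1 and $d$ constraints. The task is to distinguish satisfiable instances from *far* instances, in which every assignment violates at least $\gamma k$ constraints.

**Proposition 1** [Bafna et al., 2025]. *Under randomized ETH, there are constants $d,\gamma,C_0>0$ such that, for every sufficiently large $k$, $\mathrm{GapCSP}(k,d,\gamma)$ has no bounded-error algorithm with running time $O(|\Sigma|^{k/\log^{C_0}k})$.*

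Their theorem concerns instances with $k$ variables and $O(k)$ constraints. It is proved by a reduction from 3-SAT for each large $k$, so it applies to randomized algorithms under randomized ETH. Bounded degree follows by the standard expander replacement [Papadimitriou and Yannakakis, 1991], and the exact number of constraints by disjoint copies and padding.

## 3 Sensitivity of the Fixation Probability

Here we study how the process responds to changes in a few edges. Throughout, $n$ is large in terms of all fixed parameters.

Let $\Phi(W)$ be the probability that the process started from $\{1\}$ dies out before it has $K=\lceil\sqrt n\rceil$ mutants. Set $\Phi=0$ on graphs with an isolated node. Note that $\Phi$ is invariant under permutations that fix node 1. Call a graph *balanced* if all degrees lie within $n^{2/3}$ of $n/2$. By Hoeffding's inequality, $G(n,1/2)$ is unbalanced with probability at most $e^{-n^{1/4}}$.

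**Lemma 1.** *There is $\eta=\eta(r)>0$ such that the following holds for every balanced graph $A$. The map $Z\mapsto\Phi(A+Z)$ extends analytically to the complex symmetric matrices with zero diagonal and $\max_u\sum_v|Z_{uv}|\le\eta n$, and there $|\Phi|\le1$. If $A$ is also connected, then $\mathrm{fp}^A_r(1)=1-\Phi(A)\pm n^{-\omega(1)}$.*

*Proof.* Let $0<|X|<K$. Every weighted degree is $(1+O(\eta))n/2$, and every $y_v$ is $O(\eta)$. Hence each mutant is lost at rate $1+O(\eta)$. The rates of gaining a mutant sum to $(r+O(\eta))|X|$, and so do their moduli.

Write $Q(X,X')$ for these rates. Consider the map
$$u(X)\mapsto\frac{\sum_{X'}Q(X,X')u(X')}{\sum_{X'}Q(X,X')},$$
with boundary values $u(\emptyset)=1$ and $u=0$ on sets of size $K$. In the norm $\max_X|u(X)|r^{|X|/2}$, its Lipschitz constant is at most
$$\frac{2\sqrt r+O(\eta)}{r+1-O(\eta)},$$
which is below 1 for small $\eta$. By the same estimate it preserves the unit ball. Its iterates thus converge uniformly to a fixed point that is analytic in $Z$ and satisfies
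$$|u(X)|\le r^{-|X|/2}.\tag{2}$$
For non-negative weights, $u(\{1\})=\Phi$.

Finally, after each step from size $K$ to size $K-1$, the mutants die out before returning to size $K$ with probability at most $r^{-(K-1)/2}$. The expected number of such steps is $O(n^4)$. ∎

Analyticity forces the Fourier coefficients to decay.

**Lemma 2.** *Let $F$ be a set of $i$ pairs, and let $j\ge0$ with $1\le i+j\le n^{1/8}$. Then*
$$\sum_{J\cap F=\emptyset,\ |J|\ge j}\hat\Phi(F\cup J)^2\le n^j\Big(\frac{i+j}{\eta n}\Big)^{2(i+j)}+n^{2j}e^{-n^{1/4}}.$$

*Proof.* By (1), the left side is at most $\mathbb E_G\sum_{|J|=j}(\nabla_{F\cup J}\Phi(G))^2$, where $J$ avoids $F$. Unbalanced graphs contribute at most the last term, so fix a balanced $G$.

Partition all pairs into $n$ matchings. Every $J$ lies in a union $M$ of $j$ of them, and there are at most $n^j$ such unions. Fix $M$. Move the weight of each $e\in F\cup M$ by a complex amount $\zeta_e$ in the direction that flips it, and let $\psi(\zeta)=\sum_\alpha\psi_\alpha\zeta^\alpha$ be the resulting value of $\Phi$.

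The set $F\cup M$ has maximum degree at most $i+j$. So Lemma 1 gives $|\psi|\le1$ on the polydisc of radius $\lambda=\eta n/(i+j)\ge2$, and Parseval's identity gives $\sum_\alpha|\psi_\alpha|^2\lambda^{2|\alpha|}\le1$. For $T\subseteq F\cup M$ we have $|\nabla_T\Phi(G)|=2^{-|T|}\big|\sum_{\mathrm{supp}\,\alpha=T}\psi_\alpha\big|$. By Cauchy–Schwarz,
$$(\nabla_T\Phi(G))^2\le\lambda^{-2|T|}\sum_{\mathrm{supp}\,\alpha=T}|\psi_\alpha|^2\lambda^{2|\alpha|}.$$
Summing over $T=F\cup J$ with $J\subseteq M$ gives at most $\lambda^{-2(i+j)}$. ∎

**The local process.** Fix a finite set $U\ni1$ and a small symmetric matrix $\Theta\ge0$ on $U$ with zero diagonal. The *local process* is the voter process on $U$, started from $\{1\}$, with
$$y_v=\frac{\sum_u\Theta_{uv}x_u}{1+\sum_u\Theta_{uv}} .$$
Define $\Psi(\Theta)=\mathbb E\exp\big(-s\int_0^\infty|X_t|\,dt\big)$. This is a rational function, analytic near $0$.

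**Lemma 3.** *Fix disjoint sets $B_1,\dots,B_m$ of pairs in $U$ and a sign for each of their pairs. Let $A_i$ be the signed adjacency matrix of $B_i$, and let $\Lambda$ be the coefficient of $\theta_1\cdots\theta_m$ in $\Psi(\sum_i\theta_iA_i)$. Uniformly over balanced graphs $G$ in which $\chi_e(G)$ equals the sign of $e$ on all these pairs,*
$$\nabla_{B_1,\dots,B_m}\Phi(G)=(\Lambda+o(1))\,n^{-m}.$$

*Proof.* Take any sequence of such graphs, and let $\psi_n(\Theta)=\Phi(G+\frac n2\Theta)$. We claim that $\psi_n(\Theta)\to\Psi(\Theta)$ for small real $\Theta\ge0$.

While there are at most $K_0$ mutants, for a constant $K_0$, the transition rates converge to the following ones. Inside $U$, the local process runs. Every mutant creates a new one outside $U$ at rate $r$, and each mutant outside $U$ dies at rate 1. In this limit, a line founded outside $U$ survives with probability $1-1/r$. So each mutant in $U$ founds surviving lines at rate $s$, and the extinction probability is $\Psi(\Theta)$. Extinction after reaching $K_0$ mutants contributes at most $r^{-K_0/2}$ to $\psi_n$ by (2), and at most $r^{|U|-K_0}$ to the limit. Letting $K_0\to\infty$ proves the claim.

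By Lemma 1, the $\psi_n$ are analytic and bounded on a fixed polydisc. By Montel's theorem, their Taylor coefficients converge to those of $\Psi$. Flipping $B_i$ subtracts $A_i$ from $G$. Hence the sum (1) is $n^{-m}$ times the coefficient of $\theta_1\cdots\theta_m$ in $\psi_n(\sum_i\theta_iA_i)$, plus $O(n^{-m-1})$. ∎

## 4 Computing the Fixation Probability on Random Graphs

In this section we reduce $\mathrm{GapCSP}(k,d,\gamma)$, with $k\ge16d/\gamma$, to estimating $\mathrm{fp}^G_r(1)$. We may assume that every constraint has a satisfying pair of values.

### 4.1 Hiding an Instance

**Nodes.** Each constraint, on variables $b$ and $b'$, receives two identical *gadgets*. A gadget has a *port* $p$ at $b$ and a port $p'$ at $b'$, so every variable has between 2 and $2d$ ports. Besides the seed 1, we create the following nodes.

- For each variable $b$ and value $a$, a *group* of nodes $(b,a,z)$. Here $z$ ranges over the $\pm1$ vectors on the ports of $b$ whose entries multiply to $1$.
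- For each gadget and each satisfying pair $(a,a')$, seven nodes $L^\pm,R^\pm,P^\pm,Q$. The sets $\{L^+,L^-\}$ and $\{R^+,R^-\}$ are also groups, called *gates*.

**Blocks and classes.** For each $(b,a)$, the pairs joining node 1 to the group of $(b,a)$ form a *seed block*, with all signs $+1$. For each gadget and satisfying pair, we add five blocks, one per row below. The indices $z$ and $\varepsilon,\varepsilon'\in\{\pm1\}$ range over all possibilities.

| Row | Pairs | Sign |
|---|---|---|
| 1 | $(b,a,z),\ L^\varepsilon$ | $z_p\,\varepsilon$ |
| 2 | $L^\varepsilon,\ R^{\varepsilon'}$ | $\varepsilon\varepsilon'$ |
| 3 | $R^\varepsilon,\ (b',a',z)$ | $\varepsilon\,z_{p'}$ |
| 4 | $L^\varepsilon,\ P^{\varepsilon'}$ and $R^\varepsilon,\ P^{\varepsilon'}$ | $\varepsilon'$ and $-\varepsilon'$, respectively |
| 5 | $P^\varepsilon,\ Q$ | $\varepsilon$ |

The seed blocks of one variable together form a *class*. So do the blocks of one row of one gadget. This gives classes $\Pi_1,\dots,\Pi_m$ with $m\le12k$, whose union we denote by $\Pi$.

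**The random graph.** Set
$$\delta=\frac{\gamma}{200d},\qquad g=\Big\lceil\frac{\gamma k}{2d}\Big\rceil\ge8,\qquad n=\lceil|\Sigma|^{3/\delta}\rceil .$$
For large $|\Sigma|$, the construction has at most $n^\delta$ nodes and at most $n^\delta$ pairs. Place its nodes other than 1 injectively and uniformly at random in $\{2,\dots,n\}$. Give each block an independent uniform sign $\xi$, and make a pair of that block an edge exactly when $\xi$ times its sign is $+1$. Decide all pairs outside $\Pi$, the *background*, by fair coins. For the resulting graph $G$, our statistic is
$$\Delta=\nabla_{\Pi_1,\dots,\Pi_m}\Phi(G).$$
Each of the $2^m$ graphs in this sum looks random, by the following lemma.

**Lemma 4.** *Prescribe any pattern of edges on $\Pi$, and let $G'$ be obtained from a random placement and background. For every function $\varphi$ from graphs to $[0,1]$,*
$$\mathbb E\,\varphi(G')\le2\,\mathbb E_{G\sim G(n,1/2)}\,\varphi(G)+o(1/n).$$

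*Proof.* For a placement $\pi$, let $\ell_\pi(G)=2^{|\Pi|}$ if $G$ shows the pattern at $\pi$, and $0$ otherwise. The likelihood ratio of $G'$ is $\ell=\mathbb E_\pi\ell_\pi$. Since $\ell\le2+2(\ell-1)^4$, it suffices to show that $\mathbb E(\ell-1)^4=o(1/n)$.

List node 1 first, then the variable nodes, then the rest. In $\Pi$, each node then has at most $D$ earlier neighbors, for a constant $D=D(d)$. Take four independent placements, and let $Y$ count the times that a node other than 1 lands on a position used by an earlier placement. At most $DY$ pairs are repeated, so
$$\Big|\mathbb E_G\prod_{i=1}^4(\ell_{\pi_i}-1)\Big|\le16\cdot2^{DY}.$$
If $Y\le1$, some placement shares no pair with the others, and this expectation is zero. Finally, $\Pr[Y\ge i]\le(16n^{2\delta-1})^i$. Thus $\mathbb E(\ell-1)^4=O(n^{4\delta-2})$. ∎

By the symmetry of $\Phi$, we may fix the placement when analyzing $\Delta$.

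### 4.2 Far Instances

**Lemma 5.** *For a far instance and any block signs, $\mathbb E\,\Delta^2=O(n^{-2m-4})$ over the background.*

*Proof.* By (1), $\Delta$ is the sum of the terms $\hat\Phi(F\cup J)\chi_F(G)\chi_J(G)$, where $J$ is a set of background pairs and $F\subseteq\Pi$ meets every class an odd number of times. We first show that the terms with $|F|+|J|<m+g$ cancel. Fix $J$.

A *move* is one of the following permutations of a single group.

- In a variable group, negate two chosen coordinates of $z$.
- In a gate, exchange the two nodes.

A move maps every block to itself. Among the pairs meeting its group, it reverses the signs of those in two classes, both from rows 1–3, and preserves all other signs. Call a move a *defect* of $F$ if its group is untouched by $J$ and it reverses an odd number of signs in $F$.

Applying a defect to $F$ negates $\chi_F(G)$ and preserves $\hat\Phi(F\cup J)$. It also preserves the number of pairs in each block, and hence the set of defects. So applying the first defect, in a fixed order, is a sign-reversing involution on the sets $F$ that have one.

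Suppose that $F$ has no defect and $|F|+|J|<m+g$. A *site* is the family of all groups of one variable, all left gates of one gadget, or all right gates of one gadget. Call a site *spoiled* if $J$ touches it, or if a class from rows 1–3 incident to it contains more than one pair of $F$. At most $(|F|-m)+2|J|\le2(g-1)$ sites are spoiled.

At an unspoiled site, the pairs of $F$ from rows 1–3 all meet the same group, since otherwise there is a defect. This assigns a value to every unspoiled variable. If both variables of a constraint and both gate sites of its first gadget are unspoiled, then rows 1–3 use a single satisfying pair, and the constraint holds. So at most $2d(g-1)<\gamma k$ constraints fail, a contradiction.

It remains to bound the other terms. For $|F|=i\ge m$, they have $|J|\ge j_i=\max(0,m+g-i)$. There are at most $n^{\delta i}$ such sets $F$, and $i+j_i\le n^\delta$. The triangle inequality over $F$ and Lemma 2 give
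$$(\mathbb E\,\Delta^2)^{1/2}\le\sum_{i\ge m}n^{j_i/2}\big(n^{2\delta-1}/\eta\big)^{i+j_i}+n^{-\omega(1)}=O\big(n^{2\delta(m+g)-m-g/2}\big).$$
Our choice of $\delta$ ensures $2\delta(m+g)\le g/4$, and $g\ge8$. ∎

### 4.3 Satisfiable Instances

A satisfying assignment selects one block $B_i$ from each class $\Pi_i$. Let $U$ consist of the nodes of these blocks, and let $\Lambda$ be as in Lemma 3, with the signs of Section 4.1. It depends only on $r$ and on which variables each constraint involves.

We must show that $\Lambda\ne0$, although it is a sum of terms of both signs. The gadgets are designed so that every term in which mutants cross a gadget cancels. The duplication of the gadgets then turns what remains into an average of squares.

**Lemma 6.** $\Lambda\neq0$.

*Proof.* We proceed in four steps.

*Step 1: expansion.* Let $\partial_v\varphi$ be the value of $\varphi$ at $x_v=1$ minus its value at $x_v=0$. The discounted generator of the local process is $\mathcal L_0+\mathcal V$, where $\mathcal V=\sum_vf(y_v)\partial_v$. Under $\mathcal L_0$ the nodes are independent, and a mutant dies at rate 1 and is discounted at rate $s$. Therefore
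$$\Psi=\sum_{j\ge0}\big((\mathcal G\mathcal V)^j\psi_0\big)(\{1\}),\qquad\psi_0(X)=r^{-|X|},\qquad\mathcal G=\int_0^\infty e^{t\mathcal L_0}\,dt .$$
The integrals converge absolutely, because $\mathcal G$ only acts on functions that vanish at $\emptyset$.

Expand $f(y_v)=ry_v-rs\,y_v^2+\cdots$ in the variables $\theta_i$. Each term of $\Psi$ becomes an integral over a sequence of timed *events*. An event at $v$ applies $\partial_v$, and carries

- one or more *arrows* $u\to v$, each with a factor $\theta_iA_i(u,v)x_u$, and
- possibly some *degree factors* $\theta_i\sum_uA_i(u,v)$, from the denominator of $y_v$.

Its coefficient is $r$ for one arrow, $-2rs$ for two distinct arrows, and $-r$ for one arrow with one degree factor. In $\Lambda$, every block is used exactly once. The blocks in rows 1–4 have zero row sums, so they are used as arrows.

Given the events, the integrand factorizes over the nodes. Let a node have discount rate $\sigma$, which is $s$ until we vary it below. Put $\rho=1+\sigma$ and $q=1/\rho$, and let $T$ be exponential with mean 1. A node other than 1 contributes as follows.

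| History of the node | Factor |
|---|---|
| No events and no arrows sent | $1$ |
| An arrow sent before any event | $0$ |
| One event, no arrows sent | $q-1$ |
| One event at time $t$, arrows sent at times $t_1,\dots,t_j$ with $j\ge1$ | $\mathbb E\big[e^{-\sigma T}\mathbf 1\{t_1,\dots,t_j\in[t,t+T]\}\big]$ |
| Two events at distance $\tau$, no arrows sent | $(q-1)^2(1-e^{-\rho\tau})$ |

For $j=1$, the fourth factor is $qe^{-\rho(t_1-t)}$ when $t_1>t$. If node 1 has no events, it contributes the fourth factor with $t=0$.

*Step 2: rows 4 and 5.* Node $Q$ cannot send an arrow, since it would first have to receive one from the same block. So $P^\pm$ can only receive an arrow through row 4, which therefore points from a gate node to some $P^\varepsilon$.

Row 5 is then either an arrow $P^\varepsilon\to Q$ or a degree factor at $P^\varepsilon$. Apart from signs, these options contribute $r\cdot r^{-2}\cdot r(1/r-1)=-s/r$ and $-r(1/r-1)=s$. Summing over $\varepsilon$, the two rows insert the factor
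$$\frac{2s^2}{r}\int_0^\infty(x_{L^+}+x_{L^-}-x_{R^+}-x_{R^-})\,dt .$$
Give the two gates discount rates $\sigma_L$ and $\sigma_R$. The insertion then amounts to applying
$$\mathcal D=\frac{2s^2}{r}\big(\partial_{\sigma_R}-\partial_{\sigma_L}\big)\quad\text{at }\sigma_L=\sigma_R=s.$$

*Step 3: rows 1–3.* Each gate meets two of these arrows. We sum over the choice of its nodes, with their signs. If both arrows leave the gate, the result is zero. If one enters and the other leaves a time $\tau$ later, they must use the same node. The result is $2h(\tau)$, where
$$h(\tau)=rq\,e^{-\rho\tau}\,\mathbf 1\{\tau>0\}.$$
If both enter, with time difference $\tau$, we subtract the case of distinct nodes from the case of a common node. The result is $2\kappa(\tau)$, where
$$\kappa(\tau)=2rs(1-q)\,\delta_0(\tau)-r^2(1-q)^2e^{-\rho|\tau|}.$$
The Dirac mass $\delta_0$ accounts for two arrows in one event.

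Suppose that the three arrows pass through the gadget, in either direction. As a function of the times of the outer arrows, the gadget contributes the convolution $4\,h_L*h_R$. This is symmetric in $\sigma_L$ and $\sigma_R$, so $\mathcal D$ annihilates it.

The only remaining case is that both outer arrows enter the gadget, say $L$ at time $t$ and $R$ at time $t'$. The gadget then contributes $\mathcal K(t'-t)=\mathcal DH(t'-t)$, where
$$H(t'-t)=4\int\big(h_L(u-t)\,\kappa_R(u-t')+h_R(u-t')\,\kappa_L(u-t)\big)\,du.\tag{3}$$
Exchanging $L$ and $R$ reflects the argument of $H$, so $\mathcal K$ is odd. It is bounded, and continuous away from $0$. At $0$, the function $H$ jumps by $8r^2s(q_L-q_R)$, and $\mathcal D(q_L-q_R)\ne0$. Hence $\mathcal K(\tau)\ne0$ for all small $\tau\neq0$.

*Step 4: the variables.* We have shown that only terms in which every port carries an arrow away from its variable survive. So the seed block of each variable $b$ must be an arrow from node 1, at some time $t_b$. All arrows of $b$ leave the node $(b,a,z)$ that receives it, and their signs multiply to $\prod_pz_p=1$.

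Let $T_0$ and the $T_b$ be independent copies of $T$, and let $I_b=[t_b,t_b+T_b]$. Since each constraint has two identical gadgets, $\Lambda$ is a positive multiple of
$$\mathbb E\Bigg[e^{-s(T_0+\sum_bT_b)}\int_{t_b\in[0,T_0]}\ \prod_{\text{constraints }(b,b')}\Big(\int_{I_b}\int_{I_{b'}}\mathcal K(t'-t)\,dt'\,dt\Big)^2\ \prod_bdt_b\Bigg].$$
The integrand is non-negative. It is positive whenever the intervals $I_b$ are disjoint and lie in a short common window, which happens on a set of positive measure. ∎

**Lemma 7.** *For a satisfiable instance, fix a background such that every pattern on $\Pi$ yields a balanced graph. Then $|\Delta|\ge|\Lambda|n^{-m}/2$ with probability at least $2^{-m}$ over the block signs.*

*Proof.* Fix the signs of the unselected blocks. A set is odd in both $B_i$ and $\Pi_i$ exactly when it is odd in $B_i$ and even in $\Pi_i\setminus B_i$. So (1) gives
$$\nabla_{B_1,\dots,B_m}\nabla_{\Pi_1,\dots,\Pi_m}\Phi(G)=2^{-m}\sum_{T\subseteq[m]}\nabla_{B_1,\dots,B_m}\Phi\Big(G\oplus\bigcup_{i\in T}(\Pi_i\setminus B_i)\Big).$$
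By Lemma 3, each summand is $(\pm\Lambda+o(1))n^{-m}$, where the common sign is the product of the selected block signs. The left side is a signed average of $\Delta$ over the $2^m$ choices of those signs. By Lemma 6, one choice has $|\Delta|\ge|\Lambda|n^{-m}/2$. ∎

### 4.4 Hardness of Estimation

We can now assemble the reduction.

**Theorem 1.** *Fix $r>1$, $d$ and $\gamma$, and let $k\ge16d/\gamma$. A $(t,12k+2)$-estimator for $\mathrm{fp}^G_r(1)$ yields a bounded-error algorithm for $\mathrm{GapCSP}(k,d,\gamma)$ with running time $O(|\Sigma|^{C(t+4)})$, where $C$ depends only on $d$ and $\gamma$.*

*Proof.* Alphabets of bounded size are handled by brute force. Otherwise, sample $G$ as in Section 4.1, run the estimator on the $2^m$ graphs that define $\Delta$, and use its answers to estimate $\Delta$. Perform $2^{m+2}$ independent trials, and accept if some estimate exceeds $n^{-m-1}$ in absolute value.

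The number of queries is constant. By Lemma 4, with probability $1-o(1)$, all queried graphs are balanced and connected, and all answers are accurate. By Lemma 1, every estimate of $\Delta$ then has error $O(n^{-m-2})$.

A far instance is accepted with probability $o(1)$, by Lemma 5 and Chebyshev's inequality. For a satisfiable instance, the background meets the condition of Lemma 7 with probability $1-n^{-\omega(1)}$. Moreover, $\Lambda$ is one of finitely many non-zero constants. So the instance is rejected with probability at most $e^{-4}+o(1)$. The running time is $O(n^{t+4})$, and $n=\lceil|\Sigma|^{3/\delta}\rceil$. ∎

Taking $k=\lfloor(c-2)/12\rfloor$ in Proposition 1 gives our main result.

**Corollary 1.** *Assume randomized ETH and fix a rational $r>1$. There is a constant $C_1$ such that, for every sufficiently large $c$, $\mathrm{fp}^G_r(1)$ has no $(c/\log^{C_1}c,\ c)$-estimator.*

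An algorithm polynomial in $n$ and the number of requested digits would be a $(t,c)$-estimator for one $t$ and all $c$, so it is ruled out as well. Exchanging the two traits gives the same bounds for $r<1$, with all nodes but one as seeds.

## 5 Fixation Maximization with One Seed

We now turn to the optimization problem of Durocher et al. [2022] with budget one. Say that a node *leads by $\mu$* if its degree exceeds every other degree by at least $\mu$. In $G(n,1/2)$, some node leads by $3n^{1/3}$ with probability $1-o(1)$ [Bollobás, 2001, Chapter 3].

**Lemma 8.** *With probability $1-o(1)$, all nodes $u,v$ of $G\sim G(n,1/2)$ with $\deg(v)\ge\deg(u)+n^{1/3}$ satisfy $\mathrm{fp}^G_r(v)>\mathrm{fp}^G_r(u)$.*

*Proof.* By Lemma 2, the Fourier weight of $\Phi$ on sets of size at least $j$ is $O(n^{-j})$ for each fixed $j$. By symmetry, $\hat\Phi(\{e\})=O(n^{-3/2})$ for pairs $e$ that avoid the seed. For a pair at the seed, Lemma 3 and the expansion in Lemma 6 give $\hat\Phi(\{e\})=-(s/r^2+o(1))/n$.

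Let $\Phi_v$ denote $\Phi$ with seed $v$. It follows that
$$\Phi_v(G)=\alpha(G)-\beta_n\deg(v)+E_v(G),\qquad\beta_n=\frac{2s/r^2+o(1)}{n},$$
where $\alpha$ does not depend on $v$, and $E_v$ is the part of degree at least 2.

The part of degrees 2 and 3 has sixth moment $O(n^{-6})$, by hypercontractivity [O'Donnell, 2014, Theorem 9.21]. The rest of $E_v$ has second moment $O(n^{-4})$. So $|E_v|\le2n^{-3/4}$ except with probability $O(n^{-3/2})$. A union bound over $v$ and Lemma 1 complete the proof. ∎

**Theorem 2.** *Fix a rational $r>1$. With probability $1-o(1)$, the node of highest degree is the unique optimal single seed in $G(n,1/2)$. Moreover, Theorem 1 and Corollary 1 hold with $\max_v\mathrm{fp}^G_r(v)$ in place of $\mathrm{fp}^G_r(1)$.*

*Proof.* The first claim follows from Lemma 8. For the second, run the reduction with the background conditioned on the event $\mathcal E$ that node 1 leads by $2n^{1/3}$ in the background alone. We have $\Pr[\mathcal E]\ge(1-o(1))/n$, so rejection sampling succeeds within $n\log n$ attempts with probability $1-o(1)$. Given $\mathcal E$, node 1 leads by $n^{1/3}$ in every query. We relabel each query at random before passing it to the estimator.

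Say that a query *fails* if the answer is inaccurate, the graph is unbalanced or disconnected, or the conclusion of Lemma 8 is false. Under $G(n,1/2)$, failure has probability $o(1)$ and is invariant under relabeling. So the probability that node 1 leads by $n^{1/3}$ and the query fails is $o(1/n)$. By Lemma 4, this remains true for our queries. Conditioned on $\mathcal E$, each answer thus estimates $\mathrm{fp}_r(1)$ accurately with probability $1-o(1)$.

Conditioning weakens Lemma 5 to $\mathbb E\,\Delta^2=O(n^{-2m-3})$, which suffices for the threshold $n^{-m-1}$. The condition of Lemma 7 still holds with probability $1-n^{-\omega(1)}$. ∎

## 6 Invasion with Birth-death Updating

In the Birth-death Moran process, mutants reproduce at rate $r$ and residents at rate 1. The offspring replaces a neighbor chosen proportionally to edge weight. On connected unweighted graphs, absorption takes $O(n^4)$ expected steps [Díaz et al., 2014].

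**Theorem 3.** *Theorem 1 and Corollary 1 also hold for the Birth-death process.*

*Proof.* The rate estimates in Lemma 1 hold unchanged. Lemma 3 holds with the same proof and the following local process. Put
$$w_{uv}=\frac{\Theta_{uv}}{1+\sum_{v'}\Theta_{uv'}},\qquad\mu_v=1+\sum_uw_{uv},\qquad\sigma_v=\frac{s}{1+\sum_u\Theta_{uv}} .$$
A mutant at $v$ dies at rate $\mu_v$ and is discounted at rate $\sigma_v$. In addition, the generator has an arrow term $w_{uv}x_u\big(r(1-x_v)+x_v\big)\partial_v$ for each ordered pair $(u,v)$. Lemmas 2, 4, 5 and 7 carry over once we reprove Lemma 6.

We expand in arrows as before, now with $\rho=\mu+\sigma$ and $q=\mu/\rho$. Write $\theta_4$ and $\theta_5$ for the variables of rows 4 and 5 of a gadget. Up to terms that are not multilinear, the parameters are as follows.

- The gates have $\sigma=s$, $\mu_L=1-2\theta_4\theta_5$ and $\mu_R=1+2\theta_4\theta_5$.
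- Node $P^\varepsilon$ has $\mu=1+\varepsilon\theta_5$ and $\sigma=s(1-\varepsilon\theta_5)$.
- Node $Q$ has $\mu=1$ and $\sigma=s$.
- The parameters of all other nodes involve only seed blocks.

So rows 1–3 are again arrows. Rows 4 and 5 either shift $\mu_L$ and $\mu_R$, or row 4 is an arrow from a gate node to $P^\varepsilon$. In the latter case, row 5 shifts a parameter of $P^\varepsilon$ or is an arrow to $Q$. For each $\varepsilon$, these options contribute
$$r\big(\partial_\mu q-s\,\partial_\sigma q-s/r^2\big)=s/r .$$
Altogether, the two rows act as $\mathcal D=\mathcal D_R-\mathcal D_L$, where $\mathcal D_L$ and $\mathcal D_R$ apply $2\partial_\mu+(2s/r)\partial_\sigma$ to the respective gate. This operator maps $q$ to $2s^2/r^3\ne0$.

The kernel $h$ has the same form as before, so $\mathcal D$ again annihilates passage through a gadget. For two arrows entering the same node at distance $\tau$, the later one turns $q^x$ into $(q-1)\big(rq^x+(1-rq)x\big)$. Subtracting the case of distinct nodes gives
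$$\kappa(\tau)=r(q-1)(1-rq)\,e^{-\rho|\tau|}.$$
This vanishes at $q=1/r$, and its derivative under the operator above is a non-zero multiple of $e^{-r|\tau|}$. By (3), $\mathcal K(\tau)$ is a non-zero multiple of
$$\int_0^\infty e^{-ru}\big(e^{-r|u-\tau|}-e^{-r|u+\tau|}\big)\,du,$$
which has the sign of $\tau$.

Finally, every seed block is again needed as an arrow, so none of them shifts a parameter or a weight. Step 4 of Lemma 6 applies unchanged. ∎

## 7 Conclusion

We have shown that, under randomized ETH, the cost of high-precision fixation probabilities is not confined to specially built networks. For fixed $r>1$ and large $c$, error $n^{-c}$ requires time $n^{c/\mathrm{polylog}\,c}$ even for algorithms that need only succeed on almost all graphs, while simulation takes time $n^{2c+O(1)}$. The bound covers both standard update rules, as well as the optimal value of single-seed maximization in the voter process.

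The polylogarithmic loss in the exponent comes entirely from Proposition 1. Our reduction needs success probability close to 1 and a dense background. Extending it to success probability $2/3$, or to sparse random graphs, remains open.
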